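# Function-Free Horn Clauses Are Unconditionally Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Jappy proved that, unless $NP\subseteq QP$, the error of the best program of $\log^{d+2}n$ function-free Horn clauses over $n$ predicates cannot be approximated within $n^{\log^d n}$. We strengthen this theorem in two ways. The first result keeps their unary predicates and assumes only $P\ne NP$. Even when one clause is almost perfect and $O(\log^\alpha n)$ clauses are perfect, no efficient algorithm reaches an error noticeably below $1/2$ with a fixed polynomial number of clauses. The main result needs no complexity hypothesis and uses five predicates of arity at most two. On samples with $m$ positive examples, deciding whether one clause is perfect or all $g$-clause programs have error close to $1/2$ takes deterministic time $m^{\Omega(m/g)}$. On the same samples, time $m^{O(m/g)}$ suffices. Thus the hardness extends to every sublinear number of clauses, and it ends there for these samples. For $g\le m^{1-\delta}$, the general problem is $coNEXP$-complete.

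## 1 Introduction and motivation

A system for Inductive Logic Programming (ILP) receives labelled ground examples and searches for a few Horn clauses that misclassify few of them. Nock and Jappy [17] studied how close to the least possible error an efficient system can come. Their main theorem excludes the ratio $n^{\log^d n}$ for programs of $\log^{d+2}n$ clauses over $n$ predicates, provided that $NP$ has no quasi-polynomial algorithms. It leaves open whether a hypothesis is needed, how large the unavoidable error is, and how many extra clauses make the difficulty disappear.

With unary predicates, as in [17], a program amounts to a monotone DNF formula. For a constant number $k\ge2$ of clauses, Pitt and Valiant [18] showed that recognizing error zero is $NP$-hard. Alekhnovich et al. [1] excluded polynomial-size DNF hypotheses when the target has polynomially many terms and small error is required. Error $1/2-\varepsilon$ was excluded for one noisy term by Feldman et al. [11], and for two-term targets and constantly many terms by Khot and Saket [16]. Ghoshal and Saket [12] extended both results to functions of constantly many halfspaces. All these results are conditional.

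With predicates of higher arity, deciding whether a consistent clause of bounded length exists is $\Sigma_2^p$-complete [13]. Without the length bound it is $coNEXP$-complete, by work of Willard [21] and of ten Cate and Dalmau [5]. Barceló et al. [2] treat a variant with a prescribed error threshold, and [6] treats PAC learning. The results of [5, 21] are the closest to our main theorem, and they already exclude a finite ratio for one clause. However, they allow a hard sample to be fitted by two clauses, or by one clause that misses one example.

Our main theorem separates one perfect clause from $g$ clauses that do hardly better than a coin, for every $g=o(m)$. It is unconditional, and its time bound is tight up to the constant in the exponent. It holds although θ-subsumption is easy on our samples and the algorithm only has to output one bit.

Section 2 defines the problem. Section 3 treats unary predicates, and section 4 proves the main theorem. Section 5 derives the consequences for learning algorithms and states the limits of the results.

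## 2 The approximation problem

We use the setting of [17], where background knowledge is included in the examples. An *example* is a function-free ground clause $q(c)\leftarrow b$ whose body does not mention $q$. Its *root* is $c$. A *hypothesis clause* has head $q(X)$, and all its arguments are variables. It *covers* an example if it θ-subsumes it, that is, if some substitution sends $X$ to the root and every body literal to a body literal of the example. We call such a substitution a *homomorphism*. A *program* is a set of hypothesis clauses, and it covers an example if one of its clauses does.

**Name:** *Opt*(Weighted-Approx($g$-function-free Horn clauses)).
**Instance:** A sample of positive and negative examples with positive integer weights.
**Feasible Solutions:** Programs with at most $g$ clauses.
**Cost Function:** The weight of the uncovered positive examples plus that of the covered negative examples.

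The *error* of a program is its cost divided by the total weight, and $\mathrm{opt}_g$ is the least error of a feasible solution. In all our constructions the two classes have equal weight, so the empty program has error $1/2$. Logarithms are in base 2.

The *product* of examples $E_1,\dots,E_s$ is the example whose constants are the tuples $(c_1,\dots,c_s)$, with $c_j$ a constant of $E_j$. Its root is the tuple of roots. A literal belongs to its body when it does so in every coordinate. Replacing the constants by distinct variables gives the *product clause*, which is Plotkin's least general generalization [19].

**Lemma 1.** *The product clause covers $E_1,\dots,E_s$. Any clause that covers $E_1,\dots,E_s$ covers every example covered by the product clause.*

*Proof.* The coordinate projections are homomorphisms. Homomorphisms from a clause to $E_1,\dots,E_s$ combine coordinatewise into a homomorphism to the product, and homomorphisms compose. □

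## 3 Result on unary predicates

In this section each example contains a single constant and all predicates are unary. Examples and clauses can therefore be identified with their sets of body predicates, and covering is set inclusion.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and an integer $a\ge2$, and put $\eta=2^{-\log^{1-\alpha}n}$. Consider samples over $n$ unary body predicates, with $m=n^a$ positive and $m$ negative examples of weight 1. It is $NP$-hard to distinguish the following cases.*

1. *For all $k\ge1$, $\mathrm{opt}_k\le\eta^k/2$. In particular, $\mathrm{opt}_k=0$ when $k>a\log^\alpha n$.*
2. *For all $g\ge1$, $\mathrm{opt}_g\ge\frac12(1-\eta-gn/m)$.*

The reduction uses two published results.

**Theorem 2** ([7]; see [8, Theorem 1.5])**.** *For every $\beta\in(0,1)$, SAT instances of size $N$ have a nonadaptive PCP verifier with $O(\log N)$ random bits, constantly many queries, perfect completeness, soundness error $\delta=2^{-\log^{1-\beta}N}$, and an alphabet of size $(1/\delta)^{O(1)}$.*

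**Theorem 3** ([14])**.** *For $\ell\ge2\mu$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[r]\to\{0,1\}^\mu$, with $r=\ell^{O(1)}$, having the following property. If $y$ is uniform on a set of at least $2^{2\mu}$ strings and $j$ is uniform on $[r]$, then $\mathrm{Ext}(y,j)$ is within statistical distance $1/2$ of uniform.*

Apply theorem 2 with $\beta=\alpha/2$ to a formula of large size $N$. Let $\Sigma$ be the alphabet, $\kappa$ the number of queries, and $R$ the number of random strings, which is a power of two. Put $K=\lfloor\delta^{-1/(4\kappa)}\rfloor$.

A random string $v$ queries a set $I_v$ of positions, which we may assume nonempty. A *view* is a pair $(v,\rho)$, where $\rho:I_v\to\Sigma$ is accepted on $v$. A *statement* is a triple $(v',u,\sigma)$ with $u\in I_{v'}$ and $\sigma\in\Sigma$. The view $(v,\rho)$ *asserts* this statement if $u\in I_v$ and $\rho(u)=\sigma$. The views of a correct proof assert exactly $W=\sum_v|I_v|\le\kappa R$ statements.

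The following fact is the list argument of Dinur and Safra [9], in a weighted form similar to that of Hirahara [15].

**Fact 1.** *Suppose the formula is unsatisfiable. Then any set of views involving at least $R/K$ random strings asserts more than $KW$ statements.*

*Proof.* Let $\Lambda_u$ be the set of symbols that the views give to position $u$. If the claim fails, then $\sum_v\sum_{u\in I_v}|\Lambda_u|\le\kappa KR$. So at most $R/(2K)$ strings query a position with $|\Lambda_u|>2\kappa K^2$.

Form a proof by choosing each symbol uniformly and independently from $\Lambda_u$, or arbitrarily if $\Lambda_u$ is empty. At least $R/(2K)$ of the strings involved query only short lists, and each of them accepts with probability at least $(2\kappa K^2)^{-\kappa}$. Some proof is therefore accepted with probability $\Omega(K^{-2\kappa-1})=\Omega(\delta^{3/4})$. This exceeds $\delta$ for large $N$. □

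We now build the sample. The extractor serves to amplify the gap, as in Zuckerman [22].

**Step 1.** Choose a power of two $D$ with $KW/8<D\le KW/4$. Take a standard pairwise independent family of maps from statements to $[D]$, indexed by $\{0,1\}^\mu$ with $\mu=O(\log N)$.

**Step 2.** Create a predicate $a_{v,\rho,b}$ for every view $(v,\rho)$ and every $b\in[D]$. The predicates with first index $v$ form *block $v$*. Add dummy predicates until the total number $n$ is a power of two, polynomial in $N$, and at least $\max(N,2^{2\mu}R)$. Define $\ell$ by $2^\ell R=n^a=m$.

**Step 3.** Each $y\in\{0,1\}^\ell$ selects the $r$ maps with indices $\mathrm{Ext}(y,j)$, $j\in[r]$. It *deletes* $a_{v,\rho,b}$ if one of these maps sends a statement asserted by $(v,\rho)$ to $b$. Let $P_y$ be the set of predicates not deleted by $y$.

**Step 4.** For each pair $(y,v)$, create a positive example with body $P_y$ and a negative example with body $P_y$ minus block $v$. Every example has its own constant.

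The construction takes polynomial time. We have $r=\log^{O(1)}N$, $\log K=\Omega(\log^{1-\alpha/2}N)$ and $\log(1/\eta)=O(\log^{1-\alpha}N)$. Hence $8r/K\le\eta$ for large $N$.

**Proposition 1.** *If the formula is satisfiable, case 1 holds.*

*Proof.* Fix a correct proof $\pi$. For $b\in[D]$, let $C_b$ consist of the predicates $a_{v,\pi|I_v,b}$ for all $v$. This clause meets every block, so it covers no negative example.

We have $C_b\not\subseteq P_y$ only if $b$ is the image of one of the $W$ statements of $\pi$ under one of the $r$ maps of $y$. For fixed $y$, this concerns a fraction at most $rW/D\le\eta$ of the values $b$. So $k$ independently chosen clauses $C_b$ have expected error at most $\eta^k/2$. When $k>a\log^\alpha n$ this is below $1/(2m)$, and some choice has error zero. □

**Proposition 2.** *If the formula is unsatisfiable, case 2 holds.*

*Proof.* Call a clause *heavy* if it meets at least $R/K$ blocks, and *light* otherwise.

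Let $C$ be heavy. By fact 1, its views assert more than $KW$ statements. For each such statement $s$, choose $b_s$ so that $C$ contains a predicate $a_{v,\rho,b_s}$ whose view asserts $s$. For a random map $H$ of the family, the number of $s$ with $H(s)=b_s$ has mean at least 4 and variance at most its mean. By Chebyshev's inequality, this number is zero for at most a quarter of the maps. If $C\subseteq P_y$, all the maps selected by $y$ are of this kind. By theorem 3, this happens for fewer than $2^{2\mu}$ strings $y$. So $C$ covers at most $2^{2\mu}R\le n$ positive examples.

Now take a program with $g$ clauses, and count the pairs $(y,v)$ for which it classifies both examples correctly. At most $gn$ pairs have their positive example covered by a heavy clause. If a light clause is contained in $P_y$, it covers the negative example of $(y,v)$ for all but at most $R/K$ values of $v$. So the count is at most $gn+m/K$. Every other pair contributes an error, and $1/K\le\eta$. □

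Together, propositions 1 and 2 prove theorem 1.

## 4 Result on predicates of arity two

We come to the main theorem. Algorithms are deterministic multitape Turing machines. Another polynomially equivalent model would only change the constants in the exponents.

**Theorem 4.** *There are a constant $\gamma>0$ and a family $\mathcal F$ of samples with the following properties.*

**(a)** *All samples use the same five body predicates, two binary and three unary. A sample has $m$ positive examples of weight 1 and one negative example of weight $m$, and its size is $O(m^4)$. The negative example is the same throughout $\mathcal F$. The error of any program can be computed in time polynomial in $m$ and the length of the program.*

**(b)** *Let $\mathcal A$ be an algorithm that receives a sample and an integer $g$, and let $m$ be large enough in terms of $\mathcal A$. For every $\varepsilon\in(0,1)$ and every $g$ with $1\le g\le\gamma\varepsilon m$, some sample of $\mathcal F$ with $m$ positive examples satisfies one of the following:*

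- *$\mathrm{opt}_1=0$, and $\mathcal A$ does not accept within $m^{\lfloor\gamma\varepsilon m/g\rfloor}$ steps;*
- *$\mathrm{opt}_g\ge(1-\varepsilon)/2$, and $\mathcal A$ accepts.*

**(c)** *For $1\le g\le m$, one algorithm running in time $m^{O(m/g)}$ on $\mathcal F$ accepts when $\mathrm{opt}_1=0$ and rejects when $\mathrm{opt}_g>0$. When it accepts, it also produces a program with $g$ clauses and error zero.*

If θ-subsumption is not required to be easy, the same construction shows that this crude approximation is as hard as exact optimization.

**Theorem 5.** *Fix $\delta\in(0,1)$, and let $g=\lfloor m^{1-\delta}\rfloor$, where $m$ is the number of positive examples. Distinguishing $\mathrm{opt}_1=0$ from $\mathrm{opt}_g\ge\frac12(1-m^{-\delta/2})$ is $coNEXP$-hard, even with these five predicates and a fixed negative example. For arbitrary samples, budgets $g$ and thresholds $\theta$, deciding whether $\mathrm{opt}_g\le\theta$ is in $coNEXP$.*

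The positive examples will be small tori with distinct prime side lengths. The product of *any* $s$ of them is a torus of side greater than $m^s$, and the negative example checks a computation drawn on that torus. Every large group of positive examples thus poses the same hard question, so splitting the sample among several clauses does not help.

Several ingredients are known. Tilings of products appear in [5, 21], and products of prime cycles are a standard source of long clauses [6]. The passage from local rules to a target structure follows Feder and Vardi [10]. Unconditional bounds of the form $n^{\Omega(k)}$ were obtained by simulation for $k$-consistency [3] and for intersections of $k$ tree automata [20].

Let $\mathcal M$ be a one-tape Turing machine, possibly nondeterministic, with cells $0,1,2,\dots$ and blank symbol $\square$. It starts on cell 0 in state $z_0$. At every step it moves left or right, and it never moves left from cell 0. Its halting states are *acc* and *rej*. Every other state has at least one transition on each symbol.

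The body predicates are $\mathit{right}(.,.)$, $\mathit{up}(.,.)$ and the *marks* $a_0(.)$, $a_1(.)$, $a_\square(.)$.

**Step 1: the positive examples.** Let $x=x_0\cdots x_{\nu-1}$ be a nonempty binary word, and put $x_\nu=\square$. For a prime $p>\nu$, the example $P_p(x)$ has constants $\mathbb Z_p\times\mathbb Z_p$ and root $(0,-1)$. Its body contains
$$\mathit{right}\big((i,t),(i+1,t)\big)\quad\text{and}\quad \mathit{up}\big((i,t),(i,t+1)\big)\qquad(i,t\in\mathbb Z_p),$$
together with the marks $a_{x_i}((i,0))$ for $0\le i\le\nu$. These examples do not depend on $\mathcal M$.

**Step 2: the negative example.** We use a finite set of *flags*:

- the three marks;
- Root, In, End, Grow, Before and After;
- $\mathrm{Sym}_\sigma$ for each tape symbol $\sigma$, and $\mathrm{State}_z$ for each state $z$;
- $\mathrm{Do}_\tau$ and $\mathrm{Done}_\tau$ for each transition $\tau$.

A *label* is a set of flags that satisfies rules 1–3.

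1. $\mathrm{In}\wedge a_\sigma\Rightarrow\mathrm{Sym}_\sigma$ for $\sigma\in\{0,1,\square\}$, and $\mathrm{In}\wedge a_\square\Rightarrow\mathrm{End}$.
2. $\mathrm{State}_z\wedge\mathrm{Sym}_\sigma\Rightarrow\bigvee_\tau\mathrm{Do}_\tau$ for non-halting $z$, where $\tau$ ranges over the transitions from $(z,\sigma)$.
3. $\mathrm{State}_{rej}$ is absent.

Rules 4–7 concern a label and its right neighbour, whose flags are primed.

4. $\mathrm{In}\wedge a_\sigma\Rightarrow\mathrm{In}'$ for $\sigma\in\{0,1\}$.
5. For all $\tau$ and $\sigma$: $(\mathrm{Do}_\tau\vee\mathrm{After})\wedge\mathrm{Sym}'_\sigma\Rightarrow\mathrm{After}'$, and $(\mathrm{Do}'_\tau\vee\mathrm{Before}')\wedge\mathrm{Sym}_\sigma\Rightarrow\mathrm{Before}$.
6. $\mathrm{Done}_\tau\Rightarrow\mathrm{State}'_z$ if $\tau$ moves right and enters $z$, and $\mathrm{Done}'_\tau\Rightarrow\mathrm{State}_z$ if $\tau$ moves left and enters $z$.
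7. $\mathrm{Grow}\Rightarrow\mathrm{End}'\wedge\mathrm{Sym}'_\square$.

Rules 8–11 concern a label and its upper neighbour, whose flags are primed.

8. $\mathrm{Root}\Rightarrow\mathrm{In}'\wedge\mathrm{State}'_{z_0}$.
9. $\mathrm{Do}_\tau\Rightarrow\mathrm{Done}'_\tau\wedge\mathrm{Sym}'_\sigma$, where $\sigma$ is the symbol written by $\tau$.
10. $(\mathrm{Before}\vee\mathrm{After})\wedge\mathrm{Sym}_\sigma\Rightarrow\mathrm{Sym}'_\sigma$ for all $\sigma$.
11. $\mathrm{After}\wedge\mathrm{End}\Rightarrow\mathrm{Grow}'$.

The example $B_{\mathcal M}$ has one constant for each label, and its root is $\{\mathrm{Root}\}$. Its body contains $a_\sigma(S)$ when $a_\sigma\in S$. It contains $\mathit{right}(S,S')$ when the pair satisfies rules 4–7, and $\mathit{up}(S,S')$ when the pair satisfies rules 8–11. This example does not depend on $x$.

**Step 3: the sample.** Let $m\ge\max(\nu,2)$. The sample $\mathcal S(\mathcal M,x,m)$ has the positive examples $P_p(x)$, each of weight 1, for the first $m$ primes $p>m$. Its negative example is $B_{\mathcal M}$, of weight $m$. These primes are $O(m\log m)$. So for fixed $\mathcal M$ the sample has size $O(m^4)$ and can be built in time polynomial in $m$.

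In the next two propositions, we assume that every computation of $\mathcal M$ on $x$ halts within $T$ steps.

**Proposition 3.** *If all these computations reject, one clause covers every $P_p(x)$ and does not cover $B_{\mathcal M}$.*

*Proof.* Take variables $Y_{i,t}$ for $0\le i\le\nu+T$ and $-1\le t\le T$, with head $q(Y_{0,-1})$. The body consists of all literals $\mathit{right}(Y_{i,t},Y_{i+1,t})$ and $\mathit{up}(Y_{i,t},Y_{i,t+1})$ inside this rectangle, and of $a_{x_i}(Y_{i,0})$ for $i\le\nu$. Reducing the indices modulo $p$ is a homomorphism to $P_p(x)$.

Suppose there is a homomorphism to $B_{\mathcal M}$. It labels the rectangle in accordance with all the rules. We construct a computation of $\mathcal M$ on $x$ with the following invariant at time $t$:

- each cell $(i,t)$ with $i\le\nu+t$ carries the Sym flag of the symbol in tape cell $i$;
- the cell $(h_t,t)$ carries the flag of the current state, where $h_t$ is the head position;
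- the cell $(\nu+t,t)$ carries End.

The labels may contain other flags as well.

Rules 8, 4 and 1 give the invariant at time 0. Assume it holds at time $t$ with a non-halting state, so that $t<T$. Rule 2 puts $\mathrm{Do}_\tau$ on $(h_t,t)$ for some applicable transition $\tau$, and we extend the computation by $\tau$. Rule 5 puts Before on $(i,t)$ for $i<h_t$, and After for $h_t<i\le\nu+t$. Rules 9 and 10 then give the correct symbols in row $t+1$ up to column $\nu+t$. Rules 9 and 6 give the new state at the new head position. Since $h_t\le t<\nu+t$, the cell $(\nu+t,t)$ carries both After and End. Rules 11 and 7 therefore put End and $\mathrm{Sym}_\square$ on $(\nu+t+1,t+1)$. The invariant holds at time $t+1$.

The computation reaches *rej* by time $T$, which contradicts rule 3. □

**Proposition 4.** *Suppose some computation accepts. Let $J$ be a set of primes greater than $\nu$ whose product $M$ is at least $T+\nu+2$. Then every clause that covers $P_p(x)$ for all $p\in J$ covers $B_{\mathcal M}$.*

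*Proof.* By lemma 1, it suffices to map the product of these examples to $B_{\mathcal M}$. The Chinese remainder theorem identifies the product with $\mathbb Z_M\times\mathbb Z_M$. The root is $(0,-1)$, and *right* and *up* are the two unit translations. For $i\le\nu$, the only mark of $(i,0)$ is $a_{x_i}$. Other cells of row 0 may have marks, but no cell outside row 0 has one.

Fix an accepting computation of length $T'\le T$, with head positions $h_t$ and transitions $\tau_t$. Call $(i,t)$ *active* if $0\le t\le T'$ and $0\le i\le\nu+t$. Give every cell its own marks, and add exactly the following flags:

- Root on $(0,-1)$, and In on $(i,0)$ for $i\le\nu$;
- on each active cell $(i,t)$, the Sym flag of tape cell $i$ at time $t$;
- for $t\le T'$, the flag of the current state on $(h_t,t)$, and End on $(\nu+t,t)$;
- for $t<T'$, $\mathrm{Do}_{\tau_t}$ on $(h_t,t)$, Before on the active cells of row $t$ to its left, and After on those to its right;
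- for $t<T'$, $\mathrm{Done}_{\tau_t}$ on $(h_t,t+1)$, and Grow on $(\nu+t,t+1)$.

Since $M\ge T+\nu+2$, neither row $M-1$ nor column $M-1$ contains an active cell. In particular, the root receives exactly $\{\mathrm{Root}\}$.

Rules 1, 4 and 8 hold by the description of row 0. The additional marks in that row are harmless, because their cells do not carry In. Rules 2 and 3 hold because the computation follows the transitions of $\mathcal M$ and ends in *acc*. Rule 5 only propagates between active cells, and column $M-1$ prevents it from going around the torus. Rules 6, 9 and 10 express the passage from one configuration to the next. Rules 7 and 11 hold because tape cell $\nu+t+1$ is still blank at time $t+1$. Finally, row $T'$ carries no Do, Before or After flag, so it imposes nothing on the row above. The labelling is therefore a homomorphism. □

**Fact 2.** *Suppose every clause that does not cover $B_{\mathcal M}$ covers at most $s$ positive examples of $\mathcal S(\mathcal M,x,m)$. Then $\mathrm{opt}_g\ge\frac12(1-gs/m)$ for all $g$.*

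Indeed, a program either covers $B_{\mathcal M}$, at cost $m$, or misses at least $m-gs$ positive examples.

**Proposition 5.** *For a fixed deterministic $\mathcal M$, one can decide in polynomial time whether a given clause covers $P_p(x)$, and whether it covers $B_{\mathcal M}$.*

*Proof.* A clause with any body predicate other than our five covers neither example.

In $P_p(x)$, both binary predicates are graphs of permutations. A homomorphism is thus determined, on each connected component of the body, by the image of one variable. We try all $p^2$ images, except that the head variable must go to the root.

For $B_{\mathcal M}$, introduce a Boolean unknown for each pair consisting of a clause variable and a flag. Impose rules 1–3 on every variable, and rules 4–7 or 8–11 on every binary literal. Unit constraints express the unary literals and fix the label of the head variable. As $\mathcal M$ is deterministic, the conclusion of rule 2 is a single flag. The whole system is then a propositional Horn formula of linear size. □

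*Proof of theorem 4.* We first define a deterministic machine $\mathcal U$ of the form described above. Its intended inputs are binary words
$$x=\langle\mathcal A,E,m,g,r\rangle .$$
Here $\mathcal A$ is the code of an algorithm and $E$ is an arbitrary example. The integers are written in binary and satisfy $m\ge\max(|x|,2)$ and $1\le g,r\le m$.

On such an input, $\mathcal U$ builds the $m$ positive examples $P_p(x)$ of step 3 and adds $E$ as a negative example of weight $m$. It simulates $\mathcal A$ on this sample and $g$ for at most $m^r$ steps. It accepts if $\mathcal A$ has accepted, and rejects otherwise.

The cost of universal simulation is a fixed polynomial in the code length, the input length and the number of steps. So there is an absolute integer $c\ge1$ such that $\mathcal U$ halts on every intended input within $T=m^{cr}$ steps.

The machine $\mathcal U$ is now fixed, and so is $B_{\mathcal U}$. Let $\mathcal F$ consist of all samples $\mathcal S(\mathcal U,x,m)$, and put $\gamma=1/c$. Part (a) follows from step 3 and proposition 5.

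For part (b), put $r=\lfloor\gamma\varepsilon m/g\rfloor$, so that $1\le r\le m$. Let
$$x=\langle\mathcal A,B_{\mathcal U},m,g,r\rangle .$$
The length $\nu$ of $x$ is $O(\log m)$ plus a constant depending on $\mathcal A$. Hence $x$ is an intended input once $m$ is large. The sample that $\mathcal U$ builds on input $x$ is exactly $\mathcal S(\mathcal U,x,m)$. There are two cases.

If $\mathcal A$ does not accept this sample within $m^r$ steps, then $\mathcal U$ rejects $x$. Proposition 3 gives $\mathrm{opt}_1=0$, which is the first alternative.

Otherwise $\mathcal U$ accepts $x$. Any $cr+1$ of the primes of the sample have product at least
$$(m+1)^{cr+1}\ \ge\ m^{cr}+m^2\ \ge\ T+\nu+2 .$$
By proposition 4, a clause that does not cover $B_{\mathcal U}$ covers at most $cr$ positive examples. Since $gcr\le\varepsilon m$, fact 2 gives $\mathrm{opt}_g\ge(1-\varepsilon)/2$. This is the second alternative.

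For part (c), divide the positive examples into $g$ nonempty groups of size at most $\lceil m/g\rceil$. Form the product clause of each group. This program has length $m^{O(m/g)}$. Compute its error by part (a), and accept exactly when the error is zero. Acceptance implies $\mathrm{opt}_g=0$. Conversely, if one clause has error zero, lemma 1 shows that no product clause covers the negative example, so the algorithm accepts. □

*Proof of theorem 5.* By padding, some $NEXP$-complete language is accepted by a nondeterministic machine $\mathcal M$ of our form whose computations all halt within $2^\nu$ steps, on inputs of sufficiently large length $\nu$. Map such an input $x$ to $\mathcal S(\mathcal M,x,m)$ with $m=\nu^{\lceil2/\delta\rceil}$.

If $x$ is not in the language, proposition 3 gives $\mathrm{opt}_1=0$. Suppose $x$ is in the language. Any $\nu$ of the primes have product at least $3^\nu\ge2^\nu+\nu+2$. By proposition 4, fact 2 applies with $s=\nu$. Since $g\nu/m\le m^{-\delta/2}$, hardness follows.

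For the upper bound we may assume $g\le m$. Consider a collection of at most $g$ nonempty sets of positive examples. Charge it the weight of the positive examples outside their union, plus the weight of the negative examples covered by one of their product clauses. By lemma 1, the optimal cost is the least charge of such a collection.

All products have at most exponential size. A certificate for $\mathrm{opt}_g>\theta$ lists homomorphisms from products to negative examples, at most one for each pair. The verifier checks them. It then checks that every collection has normalized charge above $\theta$ when only the listed homomorphisms are counted. This takes exponential time. Omitting a homomorphism can only lower a charge, so the test is sound. A full list gives the exact charges, so the test is complete. □

## 5 Consequences on learnability

Theorem 4 concerns algorithms that answer with one bit. It also applies to algorithms that construct programs.

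**Corollary 1.** *Fix a rational $\varepsilon\in(0,1)$, and let $1\le g=o(m)$. Suppose a deterministic algorithm, given $g$ and a sample of $\mathcal F$ with $\mathrm{opt}_1=0$, always returns at most $g$ clauses with error below $(1-\varepsilon)/2$. Then its worst-case running time on these samples is $m^{\Omega(m/g)}$.*

*Proof.* Let $t(m)$ be this running time. Let $\mathcal A$ run the algorithm and accept if the output has at most $g$ clauses and error below $(1-\varepsilon)/2$. The second alternative of theorem 4(b) cannot occur. By part (a), $\mathcal A$ accepts within $(t(m)+m)^{O(1)}$ steps whenever $\mathrm{opt}_1=0$. Hence $(t(m)+m)^{O(1)}>m^{\lfloor\gamma\varepsilon m/g\rfloor}$ for all large $m$. □

To compare with [17], add unused predicates until $n=m$, and take $g=\lfloor\log^{d+2}n\rfloor$. An algorithm with any finite approximation ratio must return a perfect program when $\mathrm{opt}_1=0$. It therefore needs time $2^{\Omega(n/\log^{d+1}n)}$ on samples of size $O(n^4)$. So the main theorem of Nock and Jappy holds without its complexity hypothesis, and the same time bound holds for merely reaching error $0.49$.

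For fixed $\varepsilon$, parts (b) and (c) match. The method of part (c), which takes least general generalizations of arbitrary groups of examples, is optimal on $\mathcal F$ up to the constant in the exponent. Polynomial time is possible when the number of clauses is a constant fraction of the number of positive examples, and impossible when that fraction tends to zero.

Theorem 4 has two limits. It concerns deterministic algorithms, and its perfect clause may be very long. The second limit cannot be removed without separating $P$ from $NP$, since $P=NP$ would let us find the best program of a given polynomial length in polynomial time.

Short clauses are covered by theorem 1, whose clauses need only one variable. That theorem therefore holds for the $ij$-determinate and $l$-local classes considered in [17]. In those classes, unless $P=NP$, no fixed polynomial number of clauses lets an efficient algorithm reach error $0.49$, even when one clause has error $2^{-\log^{1-\alpha}n}$ and $O(\log^\alpha n)$ clauses have none. This last number cannot be replaced by a constant independent of the polynomial, because DNF formulas with constantly many terms are learnable by polynomial-size DNF [4].
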